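# A Short Proof of the Equivalence of Earth Mover's Distance and Three Multiscale Metrics on Balanced Partition Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coifman and Leeb proved that, on a space with a balanced hierarchical partition tree, Earth Mover's Distance is equivalent to three metrics built from Haar coefficients, folder averages, and differences of folder averages. We observe that these three metrics come from three expansions of one operator, and deduce all the equivalences from a single two-sided estimate. The proof uses no duality, no characterization of Hölder functions, and no optimal transport plan. It covers finite and infinite trees, and its six constants are best possible for dyadic trees.

**Keywords:** *earth mover's distance, partition trees, Haar basis, martingale difference*

# 1 Introduction

Data sets are often organized by dividing them into folders, dividing those into subfolders, and so on. Two distributions on such a set can be compared by the Earth Mover's Distance (EMD), which is the least cost of rearranging one into the other when a move inside a small folder is cheap. Because EMD is defined by an optimization, it is useful to have explicit sums that agree with it up to constant factors.

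Coifman and Leeb [1] gave three such sums, $D_2$, $D_3$ and $D_4$. Their main result (Theorems 4, 5 and 6 of [1]) is that each is equivalent to the EMD $D_1$. The hypothesis is that every subfolder carries a fraction of its parent's measure lying between constants $B_L>0$ and $B_U<1$, and the cost is the power $\alpha$ of the tree metric. In this setting we will prove

$$
2D_1\le D_2\le \kappa C\,D_1,\qquad
\frac{B_L^\alpha}{1-B_L}D_1\le D_3\le B_U^\alpha C\,D_1,\qquad
\frac{2}{B_U}D_1\le D_4\le 2\kappa C\,D_1, \tag{1}
$$

where

$$\kappa=\frac1{B_L}-1,\qquad C=\frac{2}{1-B_U^\alpha}.$$

This contains all three theorems. Of those, only Theorem 4 is stated with constants, namely $D_1\le D_2\le\kappa C D_1$.

The proof in [1], which builds on [2, 3], characterizes Hölder functions by their Haar coefficients and applies the Kantorovich–Rubinstein theorem. It also introduces an auxiliary metric on the space, and it makes six separate comparisons among the $D_i$. Leeb [4] later described the Lipschitz norm and its dual by martingales and martingale differences, and related duality results appear in [5]. Another route starts from the closed formula for EMD on a weighted tree [6, 7, 8], which has short proofs [9, 10]. That formula leads to the equivalence with $D_3$, but leaves $D_2$ and $D_4$ to be treated afterwards.

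Our proof never compares $D_2$, $D_3$ and $D_4$ with one another. The martingale difference on a folder is a self-adjoint operator of finite rank. Expanding it by eigenvectors gives $D_2$, by columns gives $D_3$, and by rows gives $D_4$. We record the three expansions in Section 2. In Section 3 we show that *every* suitably bounded expansion gives a metric equivalent to EMD. Sections 4, 5 and 6 then only read off two constants each. Section 7, which is not needed for (1), treats sharpness and the dual form of EMD and compares the argument with the closed-formula route.

The devices used in Section 3 are known:

- Integrating a pointwise $\ell^1$ estimate against a transport is standard; see [9] and Section 5 of [1].
- The geometric series is the one that bounds the Hölder norm of a Haar series in [1, 3].
- The product transport on a folder is the one in Section 7 of [1], where it is constructed after the equivalences have been proved.
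- Stopping at a finite level is usual in dyadic transport bounds [11, 12].

What we add is the common formulation, in which two estimates, each made once, prove the whole theorem. No result from these papers is assumed.

# 2 Definitions, Notation, and One Identity

## 2.1 Notation for Partition Trees

Let $\Omega$ be a measure space of total measure $1$, and write $|E|$ for the measure of $E$. A partition tree $\mathcal T$ is a family of measurable sets, called folders, generated from the root $\Omega$ as follows. A folder $I$ is either a single point, called a leaf, or is partitioned into a set $sub(I)$ of children. We assume the balance condition

$$0<B_L\le \frac{|J|}{|I|}\le B_U<1\qquad\text{for all } J\in sub(I). \tag{2}$$

Thus a folder has at most $1/B_L=\kappa+1$ children. Let $\mathcal P_l$ be the set of folders $l$ generations below the root. The tree may be finite or infinite, and leaves may occur at different levels. The tree metric is

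$$d(x,y)=\inf\{|I| : I\in\mathcal T,\ x,y\in I\}.$$

Fix $\alpha>0$. The restriction $\alpha\le 1$ of [1] will not be needed.

We identify an integrable function with the measure having that density. For a finite signed measure $\mu$, we write $\langle\mu,g\rangle=\int g\,d\mu$ and $m(\mu,I)=\mu(I)/|I|$. The total variation of $\mu$ is denoted $\|\mu\|$; for a function this is the $L^1$ norm.

Throughout, $p=p_1-p_2$ is the difference of two probability measures, which need not have densities, and $D_i$ stands for $D_i(p_1,p_2)$. We use only that $p$ is finite and $p(\Omega)=0$.

## 2.2 Three Expansions of $\Delta_I$

Let $I$ be a folder that is not a leaf. A *step function on $I$* is a function that vanishes off $I$ and is constant on each child of $I$. The Haar functions on $I$ form an arbitrary orthonormal basis $\Psi_I$ of the step functions on $I$ with integral zero. There are at most $\kappa$ of them. Define

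$$\Delta_I\mu=\sum_{J\in sub(I)}m(\mu,J)\chi_J-m(\mu,I)\chi_I,\qquad v_J=\frac{\chi_J}{|J|}-\frac{\chi_I}{|I|}\quad (J\in sub(I)).$$

These are step functions on $I$ with integral zero. For a leaf, we set $\Delta_I=0$ and take $sub(I)$ and $\Psi_I$ to be empty.

**Lemma 1.** *For every folder $I$ and every finite signed measure $\mu$,*

$$\Delta_I\mu=\sum_{\psi\in\Psi_I}\langle\mu,\psi\rangle\,\psi=\sum_{J\in sub(I)}\langle\mu,\chi_J\rangle\,v_J=\sum_{J\in sub(I)}\langle\mu,v_J\rangle\,\chi_J .$$

*Proof.* For a leaf everything is zero. Otherwise, each $\psi\in\Psi_I$ takes a constant value $\psi(J)$ on each child $J$ and has integral zero. So $\langle\Delta_I\mu,\psi\rangle=\sum_J\mu(J)\psi(J)=\langle\mu,\psi\rangle$, which gives the first expansion. The second follows from $\sum_J\mu(J)=\mu(I)$, and the third from $\sum_J\chi_J=\chi_I$. $\square$

# 3 First Metric: Earth Mover's Distance

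We use the definition of [1]. A *transport* for $p$ is a finite non-negative measure $\pi$ on $\Omega\times\Omega$ such that

$$\pi(E\times\Omega)-\pi(\Omega\times E)=p(E)\qquad\text{for all measurable }E. \tag{3}$$

Its cost is $\int d(x,y)^\alpha\,d\pi$, and $D_1$ is the infimum of these costs.

**Theorem 1.** *Suppose that each folder $I$ has a finite list $\mathcal F_I$ of pairs $(g,a)$ of step functions on $I$, empty if $I$ is a leaf, such that*

$$\Delta_Ip=\sum_{(g,a)\in\mathcal F_I}\langle p,g\rangle\,a .$$

*Suppose also that there are constants $A,G>0$ with $\|a\|\le A$ for every pair, and $\sum_{\mathcal F_I}|g(x)|\le G$ for every $I$ and $x$. Then*

$$D=\sum_{I\in\mathcal T}|I|^\alpha\sum_{(g,a)\in\mathcal F_I}|\langle p,g\rangle|\qquad\text{satisfies}\qquad \frac2A\,D_1\le D\le GC\,D_1 .$$

*Proof of the upper bound.* Fix $x,y\in\Omega$, and suppose a step function on $I$ takes different values at $x$ and $y$. Then $I$ contains at least one of the two points, and no child of $I$ contains both. Every folder containing both points therefore contains $I$, so $|I|\le d(x,y)$. Along the chain of folders containing a given point, the measure is multiplied by at most $B_U$ at each step. Hence

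$$\sum_I|I|^\alpha\sum_{\mathcal F_I}|g(x)-g(y)|\le G\sum_{|I|\le d(x,y)}|I|^\alpha\big(\chi_I(x)+\chi_I(y)\big)\le \frac{2G}{1-B_U^\alpha}\,d(x,y)^\alpha . \tag{4}$$

For any transport $\pi$, condition (3) gives $\langle p,g\rangle=\int (g(x)-g(y))\,d\pi$. Integrating (4) against $\pi$ shows that $D$ is at most $GC$ times the cost of $\pi$.

*Proof of the lower bound.* Let $h\neq 0$ be a signed measure of total mass zero concentrated on a folder $I$. Its positive and negative parts both have mass $t=\|h\|/2$. So $t^{-1}h^+\otimes h^-$ is a transport for $h$. It has mass $t$ and is concentrated on $I\times I$, so it costs at most $\frac12|I|^\alpha\|h\|$.

We split $p$ into finitely many such pieces. Put $R_I=\chi_Ip-m(p,I)\chi_I$. Then $R_\Omega=p$ and $R_I=\Delta_Ip+\sum_{J\in sub(I)}R_J$, both sides being zero at a leaf. So for every $L$,

$$p=\sum_{l<L}\sum_{I\in\mathcal P_l}\Delta_Ip+\sum_{I\in\mathcal P_L}R_I .$$

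Since (3) is linear, the transports for the nonzero pieces add up to a transport for $p$. In the first sum, $\|\Delta_Ip\|\le A\sum_{\mathcal F_I}|\langle p,g\rangle|$. In the second, $|I|\le B_U^L$ and $\sum_{I\in\mathcal P_L}\|R_I\|\le2\|p\|$. Therefore

$$D_1\le \frac A2\,D+B_U^{L\alpha}\|p\|,$$

and we let $L\to\infty$. $\square$

# 4 Second Metric: Haar Coefficients

The second metric of [1] is

$$D_2=\sum_{I\in\mathcal T}|I|^{\alpha+1/2}\sum_{\psi\in\Psi_I}|\langle p,\psi\rangle| .$$

**Theorem 2.** *Under (2), and for any choice of Haar functions, $2D_1\le D_2\le\kappa C\,D_1$.*

*Proof.* Apply Theorem 1 to the first expansion in Lemma 1, with $g=|I|^{1/2}\psi$ and $a=|I|^{-1/2}\psi$. Then $D=D_2$, and Cauchy–Schwarz gives $A=1$.

For $x\in J\in sub(I)$, Lemma 1 with $\mu=\chi_J/|J|$ reads $\sum_\psi\psi(x)\,\psi=v_J$. Evaluating at $x$ gives $\sum g(x)^2=|I|/|J|-1\le\kappa$. This sum has at most $\kappa$ terms, so Cauchy–Schwarz gives $G=\kappa$. $\square$

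The second paragraph reproves the bound in Lemma 2 of [1].

# 5 Third Metric: Folder Averages

The third metric is

$$D_3=\sum_{J\in\mathcal T}|J|^{\alpha+1}|m(p,J)|=\sum_{J\ne\Omega}|J|^\alpha|p(J)| .$$

**Theorem 3.** *Under (2), $\dfrac{B_L^\alpha}{1-B_L}D_1\le D_3\le B_U^\alpha C\,D_1$.*

*Proof.* Apply Theorem 1 to the second expansion, with $g=r^\alpha\chi_J$ and $a=r^{-\alpha}v_J$, where $r=|J|/|I|$. Then $D=D_3$. Since $\|v_J\|=2(1-r)$, we may take $A=2(1-B_L)B_L^{-\alpha}$. Since the children are disjoint, we may take $G=B_U^\alpha$. $\square$

# 6 Fourth Metric: Differences of Folder Averages

The fourth metric is

$$D_4=\sum_{I\in\mathcal T}|I|^{\alpha+1}\sum_{J\in sub(I)}|m(p,J)-m(p,I)| .$$

**Theorem 4.** *Under (2), $\dfrac{2}{B_U}D_1\le D_4\le2\kappa C\,D_1$.*

*Proof.* Apply Theorem 1 to the third expansion, with $g=|I|\,v_J$ and $a=\chi_J/|I|$. Then $D=D_4$, and we may take $A=B_U$. At a point $x\in J\in sub(I)$, the function $g$ attached to $J$ equals $|I|/|J|-1\le\kappa$. The others, of which there are at most $\kappa$, equal $-1$. So we may take $G=2\kappa$. $\square$

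This completes the proof of (1). In particular, the four metrics are pairwise equivalent, with constants depending only on $B_L$, $B_U$ and $\alpha$.

# 7 Additional Results

## 7.1 Sharpness on Dyadic Trees

**Theorem 5.** *For $B_L=B_U=1/2$ and any $\alpha>0$, none of the six constants in (1) can be improved.*

*Proof.* Put $q=2^{-\alpha}$. In this case (1) says that each of the ratios

$$\frac{D_2}{2D_1},\qquad\frac{D_3}{2qD_1},\qquad\frac{D_4}{4D_1}$$

lies between $1$ and $1/(1-q)$.

Take the dyadic tree on $2^L$ points of equal measure, and let $p=\delta_x-\delta_y$ with $x$ and $y$ in different children of the root. Every transport moves at least unit mass from one child to the other, at distance $1$, and $\delta_{(x,y)}$ costs exactly $1$. So $D_1=1$.

For $0\le l<L$, the folders $I\in\mathcal P_l$ contribute $2q^l$ to $D_2$ and $4q^l$ to $D_4$, and their children contribute $2q^{l+1}$ to $D_3$. All three ratios thus equal $1+q+\dots+q^{L-1}$. This is $1$ when $L=1$, and it tends to $1/(1-q)$ as $L\to\infty$. $\square$

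## 7.2 The Dual Form of EMD

Some authors define EMD as $D_1^*=\sup_f\langle p,f\rangle$, taken over measurable $f$ with $|f(x)-f(y)|\le d(x,y)^\alpha$. Our argument covers this definition too, still without the Kantorovich–Rubinstein theorem.

**Corollary 1.** *Theorems 1–4 hold with $D_1^*$ in place of $D_1$.*

*Proof.* Integrating $f(x)-f(y)$ against a transport gives $D_1^*\le D_1$, so the lower bounds persist. By (4), the function

$$f_L=\sum_{l<L}\sum_{I\in\mathcal P_l}|I|^\alpha\sum_{\mathcal F_I}\operatorname{sgn}(\langle p,g\rangle)\,g$$

satisfies $|f_L(x)-f_L(y)|\le GC\,d(x,y)^\alpha$. Hence $\langle p,f_L\rangle\le GC\,D_1^*$, and the left side increases to $D$ as $L\to\infty$. $\square$

## 7.3 Comparison with the Closed Formula on Weighted Trees

The closed formula of [6–10] gives the exact value of EMD, which our argument does not. As a route to the equivalence theorem, however, it needs three steps that are absent above.

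1. The cost $d^\alpha$ must be realized as a path length in a weighted tree whose inner vertices are not points of $\Omega$, and the edge weights must be compared with those of $D_3$.
2. The formula must be proved for transports on $\Omega$ itself. The published proofs use duality [7, 9], construct or analyze an optimal plan [8, 9], or show on a finite tree that intermediate stops can be removed [10]. A proof for finite trees must then be extended to infinite ones.
3. The metrics $D_2$ and $D_4$ must be compared with $D_3$ in both directions. This cannot be done folder by folder. If $p$ is a nonzero constant on $I$, the children of $I$ contribute to $D_3$, while $I$ contributes nothing to $D_2$ or $D_4$. A further summation over scales is required.

In the proof given here, all the interaction between scales consists of the one geometric series and the one telescoping sum in Theorem 1.

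# References

[1] Coifman, R.R., Leeb, W.E. *Earth Mover's Distance and Equivalent Metrics for Spaces with Hierarchical Partition Trees.* Technical Report YALEU/DCS/TR-1482, Yale University, 2013.

[2] Shirdhonkar, S., Jacobs, D.W. *Approximate earth mover's distance in linear time.* IEEE Conference on Computer Vision and Pattern Recognition, 2008.

[3] Gavish, M., Nadler, B., Coifman, R.R. *Multiscale wavelets on trees, graphs and high dimensional data.* Proceedings of ICML, 2010.

[4] Leeb, W. *The mixed Lipschitz space and its dual for tree metrics.* Applied and Computational Harmonic Analysis 2018; 44(3): 584–610.

[5] Marra, M., Morelli, P., Smania, D. *Particle systems, dipoles and Besov spaces of distributions.* arXiv:2411.14352, 2024.

[6] Charikar, M.S. *Similarity estimation techniques from rounding algorithms.* Proceedings of STOC, 2002: 380–388.

[7] Evans, S.N., Matsen, F.A. *The phylogenetic Kantorovich–Rubinstein metric for environmental sequence samples.* Journal of the Royal Statistical Society, Series B 2012; 74(3): 569–592.

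[8] Kloeckner, B.R. *A geometric study of Wasserstein spaces: ultrametrics.* Mathematika 2015; 61: 162–178.

[9] Mathey-Prevot, M., Valette, A. *Wasserstein distance and metric trees.* L'Enseignement Mathématique 2023; 69: 315–333.

[10] Skandalis, G., Valette, A. *On the transportation cost norm on finite metric graphs.* arXiv:2601.16859, 2026.

[11] Indyk, P., Thaper, N. *Fast image retrieval via embeddings.* 3rd Workshop on Statistical and Computational Theories of Vision, 2003.

[12] Weed, J., Bach, F. *Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance.* Bernoulli 2019; 25(4A): 2620–2648.
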